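\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Est}{\textnormal{\textsc{Estimate}}}
\newcommand{\Keep}{\textnormal{\textsc{Keep}}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}

\title{Sampling Maximum Entropy Distributions without Fitting Them:\\ Near-Optimal Accuracy Dependence through Poisson Thinning}
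\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum entropy distribution is specified by its moments, and the usual way to sample it is to fit its natural parameter first. When the exponential family is accessible only through a sampler, fitting to total variation error $\eps$ takes $\Omega(\eps^{-2})$ sampler calls. We show that producing a sample is cheaper, and we determine by how much. Consider any family with $d$ bounded statistics, and suppose that the target has a natural parameter of norm at most $R$ and Fisher information at least $\sigma\ge0$. We sample it to error $\eps$ with $\min\{\sigma^{-1/2},\eps^{-1}\}\cdot\mathrm{poly}(d,R,\log(1/\eps))$ expected calls. Compared with fitting, the dependence on $\eps$ improves exponentially for well-conditioned targets and quadratically for all targets. We prove that the factor $\min\{\sigma^{-1/2},\eps^{-1}\}$ is necessary even when $d=R=1$, and that an algorithm with a fixed budget needs nearly its square. As an application, the maximum entropy distribution on permutations of $m$ items with prescribed marginals, all at least $\eta$, can be sampled in expected time $\mathrm{poly}(m,1/\eta,\log(1/\eps))$.
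\end{abstract}

\section{Introduction}
The maximum entropy principle \cite{Jay57} turns a list of prescribed expectations into a probability distribution. The result belongs to an exponential family, and it is the maximum likelihood model when the expectations are empirical averages. It is used in language modeling \cite{BDD96}, graphical models \cite{WJ08}, data debiasing \cite{CKV20}, prediction markets on rankings \cite{AWY08}, and randomized rounding \cite{AGM10}. Generating from such a distribution normally takes two steps: 1) fit the natural parameter by convex optimization; 2) run a sampler for the fitted model.

The second step is often very accurate. For many families, a Markov chain reaches total variation (TV) error $\eps$ in time polylogarithmic in $1/\eps$, even though the partition function is $\#\mathsf P$-hard. Weighted perfect matchings are a prominent example \cite{JSV04}. The bottleneck for accuracy is the first step, for which the following is known.
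\begin{itemize}
\item If the partition function can be evaluated exactly, the parameter can be fitted in time polylogarithmic in $1/\eps$ \cite{SV14,StV19}.
\item If only a sampler or an approximate counter is available, the general algorithms take time polynomial in $1/\eps$ \cite{SV14,Dom15}.
\item With a sampler, a polynomial dependence is unavoidable. Fitting even a single coin takes $\Omega(\eps^{-2})$ calls.
\end{itemize}
This leaves open whether \emph{sampling} the maximum entropy distribution is as expensive as fitting it. We answer this question. Let $\sigma\ge 0$ be a lower bound on the Fisher information at the target, and put
\[
Q=\min\{\sigma^{-1/2},\eps^{-1}\}.
\]
\begin{itemize}
\item For every exponential family with $d$ bounded statistics and a target parameter of norm at most $R$, an $\eps$-accurate sample can be produced with $\tilde O(d^2R^4Q)$ expected sampler calls (Theorem \ref{thm:main}). This is polylogarithmic in $1/\eps$ for fixed $\sigma>0$, and nearly linear in $1/\eps$ with no assumption on the conditioning.
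\item Every algorithm needs $\Omega(Q)$ expected calls, already for one statistic on four points. An algorithm with a deterministic budget needs $Q^{2-o(1)}$ calls, so a random running time is essential (Theorem \ref{thm:lower}).
\item The maximum entropy distribution on permutations with given marginals, all at least inverse polynomial, can be sampled in expected time polynomial in the number of items and $\log(1/\eps)$ (Corollary \ref{cor:perm}).
\end{itemize}
The algorithm carries one sample along a path of ridge-regularized models, using a Markov chain that moves only when a Poisson clock rings. A move at regularization $\lambda$ costs about $1/\lambda$ calls, but it is attempted with probability only about $\sqrt\lambda$. The moves use nearly unbiased estimates of the parameter, so they do not require precise ones.

\paragraph{Organization of this paper}
Section \ref{sec:prelim} recalls the Poisson identity that we use. Section \ref{sec:frame} defines the sampling problem and the ridge path. Section \ref{sec:main} gives the algorithm, its guarantees, and the lower bounds. The longer proofs are in Appendix \ref{app}.

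\subsection{Related works}
\paragraph*{Computation of maximum entropy distributions}
The closest work is that of Singh and Vishnoi \cite{SV14}. They consider marginals at distance $\eta$ from the boundary of a $0/1$ polytope. Their running time is polynomial in the dimension, $1/\eta$ and $\log(1/\eps)$ given exact counting, and $\log(1/\eps)$ becomes $1/\eps$ given approximate counting. For exact counting, Straszak and Vishnoi \cite{StV19} removed the dependence on $\eta$ for a large class of polytopes, and Leake and Vishnoi \cite{LV20} treated continuous domains. Monte Carlo maximum likelihood \cite{GT92} uses a sampler, and Domke \cite{Dom15} proved guarantees polynomial in $1/\eps$ for fast-mixing models. For permutations, Agrawal, Wang and Ye \cite{AWY08} showed that exact fitting is $\#\mathsf P$-hard, and gave an algorithm polynomial in $1/\eps$ and the inverse of the smallest marginal. All of these works compute a parameter. Caputo and Sinclair \cite{CS24} avoid doing so for high-temperature Ising models, by simulating a nonlinear dynamics that preserves the marginals. Particle methods for other implicitly defined distributions, such as mean-field equilibria \cite{KZC24}, have cost polynomial in $1/\eps$.

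\paragraph*{Exact simulation and debiasing}
Uniformization \cite{Jen53} and thinning \cite{LS79} simulate a jump process from a dominating Poisson clock. Chen and Ying \cite{CY24} apply uniformization to discrete diffusion models, with a dominating rate that changes along a geometric grid. Our clock also changes along such a grid. The Poisson estimator of an exponential is standard in exact simulation \cite{BPRF06}. It has been used to sample Gibbs distributions from unbiased estimates of their energies \cite{DHKN17,CCDR26}. In our problem the energy is the root of a nonlinear equation, and no unbiased estimate is given. We construct a nearly unbiased one by a branching recursion, a classical way to represent nonlinear equations \cite{McK75}. Visiting expensive levels with small probability is the principle of randomized multilevel Monte Carlo \cite{RG15}. Our lower bounds use a principle familiar from Bernoulli factories: fast simulation forces the output probability to be a smooth function of the input \cite{NP05}.

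\paragraph*{Ridge paths and leverage scores}
Newton's method along a decreasing sequence of ridge penalties is analyzed in \cite{MBR19}. To bound the rate of our clock cheaply, we overestimate leverage scores from a small sample, using the leave-one-out argument of \cite{CLM15}.

\section{Preliminaries on Poisson Thinning}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(dR/\eps)$. The Hellinger distance is defined by $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\TV\le\Hel$ and $\Hel^2\le\KL$, and $\Hel^2$ is subadditive over products.

\begin{proposition}[Poisson identity]\label{prop:poisson}
Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ and integrable, and let $J\sim\Poi(\gamma)$ be independent of them. Then
\[
\EE\prod_{j=1}^J(1+Z_j/\gamma)=e^{\EE Z}.
\]
\end{proposition}
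Indeed, the left side is $\sum_{j\ge0}e^{-\gamma}(\gamma+\EE Z)^j/j!$.

We use the identity both as an estimator and as a coin. The coin $\Keep(b,Z)$ takes a number $b>0$ and a procedure that generates independent copies of $Z$. It first draws a number of \emph{rings} from $\Poi(2b)$. For each ring it generates a copy of $Z$ and makes a \emph{flip}, which succeeds with probability $(b+Z)/(2b)$, clipped to $[0,1]$. It returns true if all flips succeed. Applying Proposition \ref{prop:poisson} to $Z-b$ gives
\begin{equation}\label{eq:keep}
\PP(\Keep(b,Z)=\text{true})=e^{\EE Z-b}\qquad\text{whenever }|Z|\le b .
\end{equation}
The procedure for $Z$ is run at all with probability at most $2b$.

\section{Framework of Maximum Entropy Sampling}\label{sec:frame}
\subsection{General setting}
Let $\nu$ be a probability measure on a measurable space $\cX$, and let $\phi:\cX\to\RR^d$ be a bounded statistic. After translating and rescaling $\phi$, we assume that the prescribed mean is $0$ and that $|\phi(x)|\le1$ for all $x$. Define
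\[
A(\theta)=\log\int e^{\theta\cdot\phi}\,d\nu,\qquad p_\theta=e^{\theta\cdot\phi-A(\theta)}\,\nu .
\]
We write $\EE_\theta$, $\Var_\theta$ and $\Cov_\theta$ for moments under $p_\theta$, so $\nabla A(\theta)=\EE_\theta\phi$ and $\nabla^2A(\theta)=\Cov_\theta(\phi)$. Suppose that $\EE_{\theta_\star}\phi=0$. Then $p_\star=p_{\theta_\star}$ is the unique minimizer of $\KL(p\|\nu)$ subject to $\EE_p\phi=0$. It is the maximum entropy distribution relative to $\nu$.

\paragraph*{The oracle}
An algorithm accesses $\nu$ only through a sampler. A \emph{call} at a parameter $\theta$ returns a fresh $X\sim p_\theta$ together with $\phi(X)$. The algorithm is \emph{$\eps$-accurate} if the law of its output, over all of its randomness and the answers of the sampler, is within $\eps$ of $p_\star$ in TV distance. Running times count real arithmetic operations, evaluations of elementary functions, and uniform random draws.

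\paragraph*{Two basic facts}
Since $A$ is $1$-Lipschitz,
\begin{equation}\label{eq:ratio}
e^{-2|\theta-\theta'|}\le dp_\theta/dp_{\theta'}\le e^{2|\theta-\theta'|}.
\end{equation}
Second moments and variances under the two measures are therefore comparable up to the same factors. Also, bounding $\Hel^2$ by the sum of the two KL divergences gives, for $\Delta=\theta-\theta'$,
\begin{equation}\label{eq:jeff}
\Hel^2(p_\theta,p_{\theta'})\le\Delta\cdot(\nabla A(\theta)-\nabla A(\theta'))=\int_0^1\Var_{\theta'+t\Delta}(\Delta\cdot\phi)\,dt .
\end{equation}

\subsection{A Markov chain along the ridge path}
For $\lambda>0$, let $\theta(\lambda)$ minimize $A(\theta)+\lambda|\theta|^2/2$, and set $\theta(0)=\theta_\star$. Then $\nabla A(\theta(\lambda))=-\lambda\theta(\lambda)$ for all $\lambda\ge0$. We measure progress at scale $\kappa>0$ by the metric
\[
\dist_\kappa(\theta,\theta')=\left(|\theta-\theta'|^2+\kappa^{-1}\Hel^2(p_\theta,p_{\theta'})\right)^{1/2}.
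\]

\paragraph*{Speed of the path}
The first part of the next proposition needs no conditioning assumption.
\begin{proposition}\label{prop:path}
Let $|\theta_\star|\le R$, $\lambda>0$ and $0\le\lambda'\le\lambda$.
\begin{enumerate}
\item $\dist_\lambda(\theta(\lambda),\theta(\lambda'))\le R(\lambda-\lambda')/\lambda$. In particular, $\Hel(p_{\theta(\lambda)},p_{\theta(\lambda')})\le R\sqrt\lambda$.
\item If $\Cov_{\theta_\star}(\phi)\succeq\sigma I$ and $\lambda\le\sigma/(4R)$, then $\dist_\lambda(\theta(\lambda),\theta_\star)^2\le2\lambda R^2/\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\theta_\star$ minimizes $A$, comparing the penalized objective at $\theta(\lambda')$ and at $\theta_\star$ gives $|\theta(\lambda')|\le R$. Let $\Delta=\theta(\lambda)-\theta(\lambda')$, which we may assume is nonzero. Let $\mathcal J$ be the integral in \eqref{eq:jeff}. The difference of the gradients is $-\lambda\Delta-(\lambda-\lambda')\theta(\lambda')$, so
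\begin{equation}\label{eq:speed}
\lambda\,\dist_\lambda(\theta(\lambda),\theta(\lambda'))^2\le\mathcal J+\lambda|\Delta|^2\le(\lambda-\lambda')R|\Delta| .
\end{equation}
Part 1 follows because $|\Delta|$ is at most the distance. For part 2, take $\lambda'=0$. By \eqref{eq:ratio},
\[
\lambda R|\Delta|\ge\mathcal J\ge\sigma|\Delta|^2\int_0^1e^{-2t|\Delta|}dt=\tfrac12\sigma|\Delta|(1-e^{-2|\Delta|}).
\]
Hence $1-e^{-2|\Delta|}\le2\lambda R/\sigma\le1/2$, which implies $|\Delta|\le2\lambda R/\sigma$. Substitute this in \eqref{eq:speed}.
\end{proof}

\paragraph*{Local coordinates}
We treat the unknown normalizing constant as one more parameter. Let $\psi=(1,\phi)\in\RR^{d+1}$, $e_0=(1,0,\dots,0)$ and $\Pi=I-e_0e_0^\top$. For $u\in\RR^{d+1}$, let $\bar u$ denote its last $d$ coordinates. Given a point $a\in\RR^d$, which we call an \emph{anchor}, define
\[
u(a,\theta)=(A(a)-A(\theta),\,\theta-a),\qquad\|u\|_{a,\kappa}^2=|\bar u|^2+\kappa^{-1}\EE_a(u\cdot\psi)^2 .
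\]
Thus $\log(dp_\theta/dp_a)=u(a,\theta)\cdot\psi$.
\begin{proposition}\label{prop:local}
Let $0<\kappa\le1$ and $\|\cdot\|=\|\cdot\|_{a,\kappa}$.
\begin{enumerate}
\item $|u\cdot\psi(x)|\le3\|u\|$ for all $u$ and $x$.
\item If $\dist_\kappa(a,\theta)\le1/8$, then $\|u(a,\theta)\|\le3\,\dist_\kappa(a,\theta)$.
\item If in addition $\|u-u(a,\theta)\|\le1/8$, then $\dist_\kappa(a+\bar u,\theta)\le2\|u-u(a,\theta)\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
For part 1, write $u\cdot\psi=\EE_a(u\cdot\psi)+\bar u\cdot(\phi-\EE_a\phi)$. For part 2, the function $z=u(a,\theta)\cdot\psi$ satisfies $|z|\le1$, so $|z|\le3|e^{z/2}-1|$. Hence $\EE_az^2\le9\Hel^2(p_a,p_\theta)$. For part 3, let $z=(u-u(a,\theta))\cdot\psi$, which differs from $(a+\bar u-\theta)\cdot\phi$ by a constant. The segment from $\theta$ to $a+\bar u$ stays within $1/4$ of $a$. So \eqref{eq:ratio} and \eqref{eq:jeff} give $\Hel^2(p_{a+\bar u},p_\theta)\le2\EE_az^2$.
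\end{proof}

\paragraph*{One transition}
The following step converts a sample from one distribution into a sample from a nearby one.
\begin{proposition}\label{prop:step}
Let $\pi,\pi'$ be equivalent probability measures, and let $b:\cX\to(0,\infty)$ satisfy $b\ge|\log(d\pi'/d\pi)|$. Given $X\sim\pi$, keep it with probability $e^{-b(X)}(d\pi'/d\pi)(X)$. Otherwise replace it by a fresh draw from the distribution proportional to $(1-e^{-b})\pi'$. The result has law $\pi'$, and the probability of a replacement is $\EE_{\pi'}(1-e^{-b})$.
\end{proposition}
\begin{proof}
The kept points contribute the measure $e^{-b}\pi'$. The missing mass is $\EE_{\pi'}(1-e^{-b})$, so the replacements contribute $(1-e^{-b})\pi'$.
\end{proof}
By \eqref{eq:keep}, this step can be implemented from an unbiased estimate of $\log(d\pi'/d\pi)$ that is bounded by the \emph{envelope} $b$. The estimate is needed with probability at most $2\EE_\pi b$. It remains to construct the estimate and an envelope with a small mean.

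\section{Main Results}\label{sec:main}
\subsection{Assumptions}
The algorithm is given $\eps\in(0,1/2]$ and the numbers $R$ and $\sigma$ below.
\begin{assumption}\label{as1}
There is a $\theta_\star$ with $\EE_{\theta_\star}\phi=0$ and $|\theta_\star|\le R$, where $R\ge1$.
\end{assumption}
This covers the setting of \cite{SV14}. There $\nu$ is uniform on a set $\cX\subseteq\{0,1\}^d$, and the marginal vector $\mu$ is at distance at least $\eta$ from the relative boundary of the convex hull. Take $\phi(x)=(x-\mu)/\sqrt d$. For $\theta$ in the span of $\phi(\cX)$ we have $A(\theta)\ge\eta|\theta|/\sqrt d-d$. Since $A(0)=0$, we may take $R=d^{3/2}/\eta$.
\begin{assumption}\label{as2}
$\Cov_{\theta_\star}(\phi)\succeq\sigma I$, where $\sigma\in[0,1]$.
\end{assumption}
This concerns only the target. The choice $\sigma=0$ is always allowed and gives $Q=1/\eps$.

\subsection{Algorithm}
\paragraph*{Levels}
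Fix absolute constants in the following order: $c_0$ small, then $C_1$, $C_2$ and $C_3$ large. Set
\begin{gather*}
L=\lceil C_3\log(dR/\eps)\rceil,\qquad r=\frac{c_0}{L^2},\qquad h=\frac r{4R},\qquad n=\lceil Q\rceil,\qquad B=C_2d^2R^4QL^{13},\\
\kappa_k=(1-h)^k,\qquad N_k=\left\lceil\frac{C_1dL}{r^2\kappa_k}\right\rceil,\\
k_0=\min\left\{k:\kappa_k\le\frac1{1024R^2n}\right\},\qquad K=1+\min\left\{k:\kappa_k\le\frac{r^2}{32R^2Q^2}\right\}.
\end{gather*}
Note that $k_0<K$. Let $\lambda_k=\kappa_k$ for $0\le k\le K$, with one exception: if $\sigma\ge\eps^2$, let $\lambda_K=0$. Write $\theta_k=\theta(\lambda_k)$ and $\pi_k=p_{\theta_k}$. Proposition \ref{prop:path} gives
\begin{equation}\label{eq:levels}
\dist_{\kappa_k}(\theta_k,\theta_{k+1})\le r/4\quad(0\le k<K),\qquad\TV(\pi_K,p_\star)\le\eps/4 .
\end{equation}
Part 2 of that proposition is used only for the last step when $\lambda_K=0$.

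\paragraph*{A nearly unbiased Newton step}
For an anchor $a$, the vector $u(a,\theta_k)$ is a root of
\begin{equation}\label{eq:F}
F(u)=\EE_a[\psi e^{u\cdot\psi}]-e_0+\lambda_k(0,a+\bar u).
\end{equation}
Inserting a noisy iterate into the exponential would create a bias. Algorithm \ref{alg:est} replaces the exponential by the product in Proposition \ref{prop:poisson}, whose factors come from independent recursive calls. The recursion tree has $\Poi(1/2)$ offspring. It therefore has two nodes in expectation, and $\Est(a,k)$ makes $4N_k$ sampler calls in expectation.

\begin{algorithm}[ht]
\caption{$\Est(a,k)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Draw $J\sim\Poi(1/2)$. Obtain $U_1,\dots,U_J$ from independent runs of $\Est(a,k)$.
\STATE Set $S=2\sum_{j=1}^JU_j$ and $N=N_k$. Draw $X_1,\dots,X_N,X_1',\dots,X_N'$ from $p_a$.
\STATE Set $\hat H=\frac1N\sum_{i}\psi(X_i')\psi(X_i')^\top+\lambda_k\Pi$.
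\STATE Set $\hat F=\frac1N\sum_i\psi(X_i)\prod_{j=1}^J(1+2U_j\cdot\psi(X_i))-e_0+\lambda_k(0,a+\bar S)$.
\STATE \textbf{return} $S-\hat H^{-1}\hat F$, or $0$ if $\hat H$ is singular.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:est}
Let $0\le k\le K$ and $\dist_{\kappa_k}(a,\theta_k)\le r$, and put $u_\star=u(a,\theta_k)$. The output $U$ of $\Est(a,k)$ can be coupled with a random vector $U^\circ$ such that
\[
\PP(U\ne U^\circ)\le8e^{-L},\qquad\|U^\circ-u_\star\|_{a,\kappa_k}\le r/8\ \text{ a.s.},\qquad\|\EE U^\circ-u_\star\|_{a,\kappa_k}\lesssim e^{-L/2}/\kappa_k .
\]
\end{proposition}
The proof is in Appendix \ref{app:est}. The noise is only inverse polynomial in $L$, while the bias is exponentially small in $L$.

\paragraph*{Anchors}
To obtain $a_0$, start at $\theta=0$ and apply $L$ times the update $\theta\leftarrow(\theta-\hat g)/2$, where $\hat g$ averages $\phi$ over $N_0$ fresh samples from $p_\theta$. For $0\le k<K-1$, run $U=\Est(a_k,k+1)$ and let $a_{k+1}$ be the projection of $a_k+\bar U$ onto the ball of radius $R+1$. Anchors are computed \emph{lazily}: an anchor and its missing predecessors are computed when it is first needed, and are then stored.

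\paragraph*{Envelopes}
Computing the last anchor costs at least of order $Q^2$ calls, so the envelopes must be built without it. We draw a \emph{pilot sample} of $4L+1$ blocks, each consisting of $n$ points from $p_{a_{k_0}}$. Let $M_j$ be the average of $\psi\psi^\top$ over block $j$. The matrix $M_j+\kappa_k\Pi$ is positive definite, and we define
\begin{equation}\label{eq:b}
\ell_{j,k}(x)=\psi(x)^\top(M_j+\kappa_k\Pi)^{-1}\psi(x),\qquad b_k(x)=\min\Big\{1,\sqrt{(d+1)\,\kappa_k\operatorname{median}_j\ell_{j,k}(x)}\Big\}.
\end{equation}
\begin{proposition}\label{prop:env}
Fix $a_{k_0}$ with $\dist_{\kappa_{k_0}}(a_{k_0},\theta_{k_0})\le r/4$, and let $k_0\le k<K$. With respect to the pilot sample:
\begin{enumerate}
\item $b_k\ge\sqrt{\kappa_k}$ always.
\item With probability at least $1-e^{-L}$, we have $|v\cdot\psi(x)|\le b_k(x)$ for all $x$ and all $v$ with $\|v\|_{\theta_k,\kappa_k}\le1/5$.
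\item $\EE[\EE_{\pi_k}b_k]\le12(d+1)(\sqrt{\kappa_k}+1/n)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:env}.

\paragraph*{The sampler}
For a function $w:\cX\to(0,1]$, the routine $\Draw(a,k,w)$ is a rejection sampler for the distribution proportional to $w\pi_k$. In each round it draws $Y\sim p_a$ and discards it with probability $1-w(Y)$. If $Y$ is not discarded, it runs $\Keep(1,\Est(a,k)\cdot\psi(Y))$ and returns $Y$ if the answer is true. Rounds are repeated until a point is returned.

Algorithm \ref{alg:main} combines these routines. It maintains a counter $W$. Each top-level run of $\Est(\cdot,k)$, including those used for anchors, adds $4N_k$ to $W$. Each sampler call outside $\Est$ adds $1$. If an operation would make $W$ exceed $4B/\eps$, the algorithm stops and returns an arbitrary earlier sample.

\begin{algorithm}[ht]
\caption{Sampling the maximum entropy distribution}\label{alg:main}
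\begin{algorithmic}[1]
\STATE Compute $a_0,\dots,a_{k_0}$ and draw the pilot sample.
\STATE Set $X=\Draw(a_{k_0},k_0,1)$.
\FOR{$k=k_0$ \textbf{to} $K-1$}
\STATE Let $Z$ be the procedure that returns $(\Est(a_k,k+1)-\Est(a_k,k))\cdot\psi(X)$.
\IF{$\Keep(b_k(X),Z)$ is false}
\STATE Set $X=\Draw(a_k,k+1,1-e^{-b_k})$.
\ENDIF
\ENDFOR
\STATE \textbf{return} $X$.
\end{algorithmic}
\end{algorithm}
An iteration with no ring makes no sampler call and does not need $a_k$.

\subsection{Analysis of the Algorithm}
\paragraph*{Results for general exponential families}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as1} and \ref{as2}, Algorithm \ref{alg:main} is $\eps$-accurate. Its expected number of sampler calls is at most
\[
2B=O\left(d^2R^4\min\{\sigma^{-1/2},\eps^{-1}\}\log^{13}(dR/\eps)\right).
\]
All calls have $|\theta|\le R+1$, and the remaining work takes expected time $B\cdot\mathrm{poly}(d,L)$.
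\end{theorem}
The proof is in Appendix \ref{app:main}.
\begin{remark}\label{rem:approx}
An approximate sampler suffices. If each answer is within $\eps/(8B)$ of $p_\theta$ in TV distance, the runs with the exact and the approximate sampler can be coupled to agree with probability at least $1-\eps/4$. The error is then at most $5\eps/4$. The expected number of calls equals $\EE W$ (see Appendix \ref{app:main}), and this is at most $3B$ because $W\le4B/\eps$.
\end{remark}

\paragraph*{Results for permutations}
Here the partition function is a permanent, so the algorithms based on exact counting do not run in polynomial time.
\begin{corollary}\label{cor:perm}
Let $P$ be an $m\times m$ doubly stochastic matrix with entries at least $\eta>0$. Let $p_\star$ be the maximum entropy distribution on permutations $\tau$ subject to $\PP(\tau(i)=j)=P_{ij}$ for all $i,j$. Then $p_\star$ can be sampled to TV error $\eps$ in expected time $\mathrm{poly}(m,1/\eta,\log(1/\eps))$.
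\end{corollary}
The proof is in Appendix \ref{app:perm}. The bounds that follow from \cite{AWY08,SV14} are polynomial in $1/\eps$.

\paragraph*{Discussion on the optimality}
The factor $Q$ in Theorem \ref{thm:main} cannot be improved.
\begin{theorem}\label{thm:lower}
Consider an algorithm that is $\eps$-accurate on all instances with $d=1$ and $|\cX|=4$ that satisfy Assumption \ref{as1} with $R=1$ and Assumption \ref{as2} with a given $\sigma$. It may know $\cX$ and $\phi$, and it may call the sampler at any $\theta\in\RR$.
\begin{enumerate}
\item If $Q$ exceeds an absolute constant, its expected number of calls on some such instance is $\Omega(Q)$.
\item For each $\gamma>0$ there are $c_\gamma,Q_\gamma>0$ such that the following holds. If $Q\ge Q_\gamma$ and the algorithm never makes more than $T$ calls, then $T\ge c_\gamma Q^{2-\gamma}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:lower}. In the hard instances, the prescribed mean is at the center of the convex hull of $\phi(\cX)$. Thus a bounded parameter and an interior mean, which suffice for high accuracy with exact counting, do not suffice with a sampler.

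\paragraph*{Comparison with fitting}
Let $\cX=\{-1,1\}$, $\phi(x)=x$ and $\nu(x)\propto e^{zx}$, where $z\in\{0,10\eps\}$ and $\eps$ is small. Then $R=\sigma=1$ and $\TV(p_\theta,p_\star)=|\tanh(\theta+z)|/2$. Any $\theta$ that makes this at most $\eps$ identifies $z$. The answers to one call under the two values of $z$ have KL divergence $O(\eps^2)$, so fitting takes $\Omega(\eps^{-2})$ expected calls. For fixed $d$ and $R$, Theorem \ref{thm:main} is therefore exponentially cheaper than fitting when $\sigma>0$ is fixed, and quadratically cheaper, up to logarithms, when $\sigma=0$.

\section{Conclusion}
Given a sampler for an exponential family, the expected cost of sampling its maximum entropy member is $\min\{\sigma^{-1/2},\eps^{-1}\}$, up to factors polynomial in $d$, $R$ and $\log(1/\eps)$. Two questions remain.

\paragraph*{The remaining factors}
We have not optimized the powers of $d$, $R$ and $L$, and our lower bounds do not address them. We also do not know whether a sampler with no error can achieve expected cost $\sigma^{-1/2}\,\mathrm{poly}(d,R,\log(1/\sigma))$.

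\paragraph*{Structured families}
The hard instances use a statistic with two very different scales. For combinatorial families such as the bases of a matroid, a cost polylogarithmic in $1/\eps$ may be possible without any bound on the Fisher information.

\appendix
\section{Omitted Proofs}\label{app}
We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} in the following form. Let $Y_1,\dots,Y_N$ be i.i.d.\ centered $d_1\times d_2$ matrices with operator norm at most $\beta$. Suppose that $\EE Y_1Y_1^\top$ and $\EE Y_1^\top Y_1$ have operator norm at most $v$. Then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\frac1N\sum_iY_i\Big\|_{\mathrm{op}}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{Nt^2}{2v+2\beta t/3}\Big).
\end{equation}

\subsection{Proof of Proposition \ref{prop:est}}\label{app:est}
Write $\kappa=\kappa_k$, $\lambda=\lambda_k$, $N=N_k$ and $\|\cdot\|=\|\cdot\|_{a,\kappa}$. The function $F$ in \eqref{eq:F} vanishes at $u_\star$, because $e^{u_\star\cdot\psi}p_a=\pi_k$ has mass one and mean $-\lambda\theta_k$. Let
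\[
H=\nabla F(0)=\EE_a\psi\psi^\top+\lambda\Pi,\qquad|u|_H^2=u^\top Hu/\kappa .
\]

\paragraph*{Norm estimates}
If $\lambda=\kappa$, then $|u|_H=\|u\|$. If $\lambda=0$, then $|a-\theta_\star|\le r$ and $\kappa\le\sigma/32$. So \eqref{eq:ratio} gives $\Cov_a(\phi)\succeq\kappa I$, and hence $\EE_a(u\cdot\psi)^2\ge\kappa|\bar u|^2$. In both cases $H$ is invertible and
\[
|u|_H\le\|u\|\le\sqrt2\,|u|_H .
\]
By Proposition \ref{prop:local},
\begin{equation}\label{eq:norms}
|u_\star|_H\le3r,\qquad|u\cdot\psi(x)|\le5|u|_H,\qquad\psi(x)^\top H^{-1}\psi(x)\le25/\kappa .
\end{equation}
Let $\omega$ be any probability measure with $\EE_\omega\psi\psi^\top\preceq2H$. For every vector $v$ and bounded function $f$,
\begin{equation}\label{eq:dual}
\|v\cdot\psi\|_{L^2(\omega)}\le\sqrt{2\kappa}\,|v|_H,\qquad|H^{-1}\EE_\omega[\psi f]|_H\le\sqrt{2/\kappa}\,\|f\|_{L^2(\omega)} .
\end{equation}
The second bound follows from the first by Cauchy--Schwarz, since $|H^{-1}g|_H=\sup_{|v|_H=1}v\cdot g/\kappa$.

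Put $\chi(z)=e^z-1-z$, so that $F(u)=F(0)+Hu+\EE_a[\psi\,\chi(u\cdot\psi)]$. On $[-20r,20r]$ the function $\chi$ is $40r$-Lipschitz. Subtracting $F(u_\star)=0$ and using \eqref{eq:dual} with $\omega=p_a$, we obtain
\begin{equation}\label{eq:lin}
|H^{-1}F(u)-(u-u_\star)|_H\le80r\,|u-u_\star|_H\qquad\text{whenever }|u|_H\le4r .
\end{equation}

\paragraph*{Good nodes}
At a node of the recursion tree, let $\omega$ be the empirical measure of $X_1,\dots,X_N$. Let $\tilde H=\EE_\omega\psi\psi^\top+\lambda\Pi$ and $\xi=\EE_\omega\psi-\EE_a\psi$. Call the node \emph{good} if
\[
J\le L,\qquad(1-r)H\preceq\hat H,\tilde H\preceq(1+r)H,\qquad|H^{-1}\xi|_H\le r/100 .
\]
We have $\PP(J>L)\le e^{-L}\EE e^J\le3e^{-L}$. For the matrices, apply \eqref{eq:bern} to $H^{-1/2}(\psi\psi^\top-\EE_a\psi\psi^\top)H^{-1/2}$ with $\beta=v=25/\kappa$. For $\xi$, apply it to $(\kappa H)^{-1/2}(\psi-\EE_a\psi)$ with $\beta=10/\kappa$ and $v=(d+1)/\kappa$. Since $N\kappa r^2\ge C_1dL$ and $L\gtrsim\log(2d)$, these conditions fail with total probability at most $e^{-L}$. So a node is bad with probability at most $4e^{-L}$.

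Suppose that a node is good and that its children satisfy $|U_j|_H\le4r$. We claim that its output is within $r/16$ of $u_\star$ in the norm $|\cdot|_H$. First, $|S|_H\le8Lr$. Put $z_j=2U_j\cdot\psi$ and $t=\sum_j|z_j|$. Then $t\le40Lr\le1$ everywhere, and $\|t\|_{L^2(\omega)}\le8Lr\sqrt{2\kappa}$. The function $f=\prod_j(1+z_j)-1-\sum_jz_j$ satisfies $|f|\le e^t-1-t\le t^2$. So \eqref{eq:dual} gives $|H^{-1}\EE_\omega[\psi f]|_H\lesssim L^2r^2$. Now expand
\[
\hat F=F(0)+\xi+\tilde HS+\EE_\omega[\psi f].
\]
By \eqref{eq:lin} at $u=0$, we have $|H^{-1}F(0)+u_\star|_H\lesssim r^2$. Also $|H^{-1}\tilde HS-S|_H\le8Lr^2$. Therefore
\[
H^{-1}\hat F=S-u_\star+e,\qquad|e|_H\le r/100+O(L^2r^2).
\]
The operator $E=\hat H^{-1}H-I$ has norm at most $2r$ with respect to $|\cdot|_H$. The output of the node is
\[
S-\hat H^{-1}\hat F=u_\star-e-E(S-u_\star+e).
\]
Its distance from $u_\star$ is at most $r/100+O(L^2r^2)$. This is at most $r/16$, since $L^2r=c_0$ is small. The claim follows.

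\paragraph*{The coupling}
Define $U^\circ$ by the same recursion and the same randomness, except that every bad node returns $u_\star$. The tree is almost surely finite. By induction from the leaves, the claim shows that every node returns a vector within $r/16$ of $u_\star$, and hence of norm at most $4r$. Thus $\|U^\circ-u_\star\|\le r/8$. The presence of a node depends only on its ancestors, and its goodness depends only on its own randomness. So the expected number of bad nodes is at most $2\cdot4e^{-L}$. If there is no bad node, then $U=U^\circ$.

\paragraph*{The bias}
Let $u=\EE U^\circ$, so $|u|_H\le4r$. Consider the root of the modified recursion, whose children are independent copies of $U^\circ$. Let $P=\hat H^{-1}$ if $(1-r)H\preceq\hat H\preceq(1+r)H$, and let $P=H^{-1}$ otherwise. Define $V=S-P\hat F$, whether or not the root is good.

We have $\EE S=u$. By Proposition \ref{prop:poisson} with $\gamma=1/2$, applied conditionally on $X_i$, we also have $\EE\hat F=F(u)$. The matrix $P$ is independent of $\hat F$, so
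\[
\EE V=u-(\EE P)F(u).
\]
Next we bound $V$ crudely. Write
\[
\hat F=F(0)-\EE_a\psi+\EE_\omega\Big[\psi\prod_j(1+z_j)\Big]+\lambda\Pi S .
\]
Here $|z_j|\le1$, $|S|_H\le8Jr$, $|H^{-1}\psi|_H\le5/\kappa$ and $\lambda\Pi\preceq H$. It follows that $|V-u_\star|_H\lesssim2^J/\kappa$. At a good root $U^\circ=V$, and at a bad root $U^\circ=u_\star$. Since $\EE4^J=e^{3/2}$, Cauchy--Schwarz gives
\[
|(\EE P)F(u)|_H=|\EE(U^\circ-V)|_H\lesssim e^{-L/2}/\kappa .
\]
The operator $(\EE P)H$ is within $2r$ of the identity, so $|H^{-1}F(u)|_H\lesssim e^{-L/2}/\kappa$. Finally, \eqref{eq:lin} gives $|u-u_\star|_H\le2|H^{-1}F(u)|_H$. \qed

\subsection{Proof of Proposition \ref{prop:env}}\label{app:env}
Write $D=d+1$, $\kappa=\kappa_k$, $\ell_j=\ell_{j,k}$ and $q=p_{a_{k_0}}$. By the hypothesis and Proposition \ref{prop:path},
\begin{equation}\label{eq:pilot}
\Hel^2(q,\pi_k)\le(r/4+R)^2\kappa_{k_0}\le\frac1{256n}.
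\end{equation}
By Cauchy--Schwarz, for every $v$,
\begin{equation}\label{eq:cs}
(v\cdot\psi(x))^2\le\ell_j(x)\,v^\top(M_j+\kappa\Pi)v .
\end{equation}

\paragraph*{Proof of part 1}
Taking $v=e_0$ in \eqref{eq:cs} gives $\ell_j\ge1$. Hence $b_k\ge\sqrt\kappa$.

\paragraph*{Proof of part 2}
Let $G=\EE_{\pi_k}\psi\psi^\top+\kappa\Pi$, so that $v^\top Gv=\kappa\|v\|_{\theta_k,\kappa}^2$. If block $j$ were drawn from $\pi_k$, we would have $\EE\operatorname{tr}(G^{-1}M_j)\le D$. Markov's inequality would then give $M_j\preceq16DG$ with probability at least $15/16$. By \eqref{eq:pilot}, $\TV(q^{\otimes n},\pi_k^{\otimes n})\le1/16$. So the actual block satisfies $M_j\preceq16DG$ with probability at least $7/8$. By Hoeffding's inequality, a majority of the $4L+1$ blocks do so with probability at least $1-e^{-L}$.

Suppose this happens, and let $\|v\|_{\theta_k,\kappa}\le1/5$. For each block in the majority, \eqref{eq:cs} gives $(v\cdot\psi)^2\le17D\kappa\ell_j/25\le D\kappa\ell_j$. At every $x$, one of these blocks has $\ell_j(x)$ at most the median. Also $|v\cdot\psi|\le3/5$ by Proposition \ref{prop:local}. Hence $|v\cdot\psi|\le b_k$.

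\paragraph*{Proof of part 3}
Fix a block $Y_1,\dots,Y_n$ with score $\ell=\ell_j$, and put $y=\ell/(n+\ell)\in[0,1]$. By the Sherman--Morrison formula,
\[
y(x)=\psi(x)^\top\Big(\sum_{i=1}^n\psi(Y_i)\psi(Y_i)^\top+\psi(x)\psi(x)^\top+n\kappa\Pi\Big)^{-1}\psi(x).
\]
If $x\sim q$ is independent of the block, the $n+1$ points are exchangeable. Their quadratic forms with this inverse matrix sum to at most $D$, so $\EE[\EE_qy]\le D/(n+1)$. Since $\pi_k\le2q+2(\sqrt{\pi_k}-\sqrt q)^2$, the bound \eqref{eq:pilot} yields $\EE[\EE_{\pi_k}y]\le3D/n$.

Let $\beta_j=\min\{1,\sqrt{D\kappa\ell}\}$. If $\ell\le n$, then $\ell\le2ny$. If $\ell>n$, then $1\le2y$. Thus $\beta_j\le\sqrt{2D\kappa ny}+2y$, and Jensen's inequality gives
\[
\EE[\EE_{\pi_k}\beta_j]\le\sqrt6\,D\sqrt\kappa+6D/n .
\]
The function $b_k$ is the median of the nonnegative functions $\beta_j$, so it is at most twice their average. \qed

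\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The definitions of the parameters give
\begin{equation}\label{eq:sizes}
1/h\lesssim RL^2,\qquad1/\kappa_K\lesssim R^2Q^2L^4,\qquad K\lesssim RL^3,\qquad N_k\lesssim dL^5/\kappa_k,\qquad\sum_{j\le k+1}N_j\lesssim N_k/h .
\end{equation}
A top-level run of $\Est(\cdot,k)$ makes $4N_k$ calls in expectation, conditionally on everything that preceded it. Hence the expected number of sampler calls equals $\EE W$, where $W$ is the final value of the counter.

\paragraph*{Anchors and envelopes}
For the analysis, generate all anchors in advance, but charge each one to $W$ only when the algorithm first needs it. This does not change the joint law of the output and $W$. Call $a_k$ \emph{accurate} if $\dist_{\kappa_k}(a_k,\theta_k)\le r/4$.

The map $\theta\mapsto(\theta-\nabla A(\theta))/2$ is a $\frac12$-contraction, because $0\preceq\nabla^2A\preceq I$. Its fixed point is $\theta_0=\theta(1)$, and $|\theta_0|\le1$. By \eqref{eq:bern}, all $L$ averages $\hat g$ have error at most $r/16$ except with probability $Le^{-L}$. In that case $|a_0-\theta_0|\le2^{-L}+r/16\le r/8$, and $a_0$ is accurate by \eqref{eq:jeff}.

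Suppose that $a_k$ is accurate. Since $\dist_{\kappa_{k+1}}\le2\,\dist_{\kappa_k}$, the bound \eqref{eq:levels} gives
\begin{equation}\label{eq:both}
\dist_{\kappa_j}(a_k,\theta_j)\le r\qquad\text{for }j\in\{k,k+1\}.
\end{equation}
Propositions \ref{prop:est} and \ref{prop:local}(3) then show that $a_{k+1}$ is accurate except with probability $8e^{-L}$. The projection does not move an accurate anchor.

Let $\cE$ be the event that all anchors are accurate and that the conclusion of Proposition \ref{prop:env}(2) holds for all $k_0\le k<K$. It depends only on the anchors and the pilot sample, and
\[
\PP(\cE^c)\le(L+9K)e^{-L}.
\]

\paragraph*{The ideal run}
Condition on anchors and a pilot sample in $\cE$. For $j\in\{k,k+1\}$, let $u_j=u(a_k,\theta_j)$, and let $U_j^\circ$ be the vector that Proposition \ref{prop:est} couples with $\Est(a_k,j)$. By \eqref{eq:both} and Proposition \ref{prop:local}(2), both have norm at most $4r$ in $\|\cdot\|_{a_k,\kappa_j}$, and hence in $\|\cdot\|_{a_k,\kappa_k}$. In particular, $|u_j\cdot\psi|\le1$ and $|U_j^\circ\cdot\psi|\le1$. If $v$ is $u_{k+1}-u_k$ or $U_{k+1}^\circ-U_k^\circ$, then \eqref{eq:ratio} gives
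\[
\|v\|_{\theta_k,\kappa_k}\le2\|v\|_{a_k,\kappa_k}\le16r\le1/5 .
\]
Therefore $|v\cdot\psi|\le b_k$.

Define the \emph{ideal run} as follows. In every flip, it uses $u_j$ in place of the output of $\Est(a_k,j)$. It is charged by the same rule as the algorithm, and it has no stopping rule. Let $W^\circ$ be its total charge.

No clipping occurs in the ideal run. By \eqref{eq:keep}, a round of $\Draw(a_k,j,w)$ returns a point according to the sub-probability measure $e^{-1}w\pi_j$. So $\Draw$ has exactly the intended law, and it takes $e/\EE_{\pi_j}w$ rounds in expectation. Each of its runs of $\Keep$ succeeds with probability at least $e^{-2}$, so it is charged for $O(1)$ runs of $\Est$ in expectation.

Since $(u_{k+1}-u_k)\cdot\psi=\log(d\pi_{k+1}/d\pi_k)$, iteration $k$ of the ideal run is the transition of Proposition \ref{prop:step}. By induction, $X\sim\pi_k$ at the start of iteration $k$, and the output has law $\pi_K$.

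\paragraph*{Cost of the ideal run}
Lines 1 and 2 of Algorithm \ref{alg:main} have expected charge $O(LN_0+N_{k_0}/h+Ln)$. In iteration $k$, the expected number of rings in line 5 is $2\EE_{\pi_k}b_k$. The algorithm needs $a_k$, or calls $\Draw$, only if there is such a ring. So the runs of $\Est$ in this iteration, including those for missing anchors, have expected charge $O(\EE_{\pi_k}b_k\cdot N_k/h)$. The routine $\Draw$ is called with probability $\EE_{\pi_{k+1}}(1-e^{-b_k})$. Its proposals therefore contribute exactly $e$ to the expected charge.

We now average over the anchors and the pilot sample. By Proposition \ref{prop:env}(3) and \eqref{eq:sizes},
\begin{align*}
\EE[W^\circ\mathbf 1_\cE]&\lesssim LN_0+\frac{N_{k_0}}h+Ln+K+\frac{d^2L^5}h\sum_{k<K}\Big(\frac1{\sqrt{\kappa_k}}+\frac1{n\kappa_k}\Big)\\
&\lesssim dR^3QL^7+\frac{d^2L^5}{h^2}\Big(\frac1{\sqrt{\kappa_K}}+\frac1{Q\kappa_K}\Big)\lesssim d^2R^4QL^{13}.
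\end{align*}
The implied constant does not depend on $C_3\ge1$. We choose $C_2$ so that $\EE[W^\circ\mathbf 1_\cE]\le B$.

\paragraph*{Comparison with the algorithm}
On $\cE$, consider one flip at a given point $x$. Replacing the outputs of $\Est$ by the vectors $U_j^\circ$ changes its success probability by at most $16e^{-L}$, and removes the need for clipping. The success probability is then affine in these vectors. By Proposition \ref{prop:est}, Proposition \ref{prop:local}(1) and $b_k\ge\sqrt{\kappa_k}$, the actual and ideal success probabilities differ by at most
\[
\zeta=O\big(e^{-L/2}\kappa_K^{-3/2}\big).
\]
Couple the two runs flip by flip, using common randomness for everything else. The algorithm makes at most $4B/\eps$ flips. So the probability that $\cE$ fails or that some flip differs is at most
\[
\delta=(L+9K)e^{-L}+4B\zeta/\eps .
\]
Since $Q\le1/\eps$, we have $\delta\le e^{-L/2}\,\mathrm{poly}(d,R,L,1/\eps)$. This is at most $\eps/4$ when $C_3$ is large.

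Outside this event, the algorithm follows the ideal run until it finishes or is stopped. Then $W\le W^\circ$, and the outputs agree unless $W^\circ>4B/\eps$. By Markov's inequality, $\PP(\cE,\,W^\circ>4B/\eps)\le\eps/4$. The output law is thus within $\eps/2$ of $\pi_K$, and within $\eps$ of $p_\star$ by \eqref{eq:levels}. Moreover,
\[
\EE W\le B+\delta\cdot4B/\eps\le2B .
\]
All calls are made at anchors or at the iterates that define $a_0$, which have norm at most $R+1$. Each sampler call, each node of a recursion tree and each of the $K$ iterations accounts for $\mathrm{poly}(d,L)$ further operations in expectation. This gives the time bound. \qed

\subsection{Proof of Corollary \ref{cor:perm}}\label{app:perm}
We use the sampler of Jerrum, Sinclair and Vigoda \cite{JSV04} for weighted perfect matchings. Given positive weights $w_{ij}$, it samples a permutation with probability proportional to $\prod_iw_{i\tau(i)}$, to TV error $\delta$, in time polynomial in $m$, $\log(1/\delta)$ and $\log(\max w_{ij}/\min w_{ij})$.

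Assume $m\ge2$. Let $\nu$ be uniform, and let $\phi(\tau)=m^{-1}(\mathbf 1\{\tau(i)=j\}-P_{ij})_{i,j<m}$. Then $|\phi|\le1$, and $\EE\phi=0$ is equivalent to the marginal constraints. The matrix $P$ is in the relative interior of the Birkhoff polytope, so $\theta_\star$ exists \cite[Theorem 3.3]{WJ08}. Thus $p_\star(\tau)\propto\prod_iw_{i\tau(i)}$, where $w_{ij}=e^{(\theta_\star)_{ij}/m}$ for $i,j<m$, and $w_{ij}=1$ in the last row and column. By Theorem \ref{thm:main} and Remark \ref{rem:approx}, applied with $\eps/2$, it suffices to bound $R$ and $1/\sigma$ by polynomials in $m$ and $1/\eta$.

\paragraph*{Bound on the parameter}
Put $\rho=4/\eta^2$. We claim that
\begin{equation}\label{eq:cross}
\frac{w_{ij}w_{kl}}{w_{il}w_{kj}}\le\rho\qquad\text{for all }i\ne k,\ j\ne l .
\end{equation}
The union of two independent samples from $p_\star$ is a $2$-regular bipartite multigraph $\Gamma$. The probability of any such $\Gamma$ is proportional to $2^{c(\Gamma)}w(\Gamma)$. Here $w(\Gamma)$ is the product of its edge weights, with multiplicity, and $c(\Gamma)$ counts its cycles of length at least four.

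With probability at least $P_{il}P_{kj}\ge\eta^2$, the multigraph contains the edges $il$ and $kj$. Replace one copy of each by $ij$ and $kl$. This map is injective and preserves $2$-regularity. It affects at most two components, so it lowers $c(\Gamma)$ by at most two. It multiplies $w(\Gamma)$ by the left side of \eqref{eq:cross}. The images have total probability at most one, which proves \eqref{eq:cross}.

Exchanging $j$ and $l$ shows that the ratio is also at least $1/\rho$. Taking $k=l=m$ gives $|(\theta_\star)_{ij}|\le m\log\rho$. So we may take $R=m^2\log\rho$.

\paragraph*{Bound on the Fisher information}
Let $v$ be a unit vector, and choose $i,j<m$ with $|v_{ij}|\ge1/m$. Let $E=\{\tau:\tau(i)=j,\ \tau(m)=m\}$. By \eqref{eq:cross}, swapping two values of a permutation changes its probability by a factor of at most $\rho$. Every permutation can be moved into $E$ by at most two swaps, first fixing position $i$ and then position $m$. This map is at most $m^2$-to-one, so $p_\star(E)\ge(m\rho)^{-2}$.

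Pair each $\tau\in E$ with the permutation $\tau'$ obtained by swapping its values at $i$ and $m$. The pairs are disjoint, $p_\star(\tau')\ge p_\star(\tau)/\rho$, and $v\cdot\phi(\tau)-v\cdot\phi(\tau')=v_{ij}/m$. Therefore
\[
\Var_{\theta_\star}(v\cdot\phi)\ge\frac{p_\star(E)}\rho\cdot\frac{v_{ij}^2}{2m^2}\ge\frac1{2m^6\rho^3}.
\]
We may take this value as $\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph*{The instances}
For small $s>0$, let $\cX=\{-1,-s,s,1\}$ and $\phi(x)=x$. For $z\in[0,2]$, define
\[
\nu_z(\pm1)=s^2,\qquad\nu_z(\pm s)=(\tfrac12-s^2)(1\pm sz).
\]
Let $\Lambda_z(\theta)=\sum_x\nu_z(x)e^{\theta x}$ and $p_{\theta,z}(x)=\nu_z(x)e^{\theta x}/\Lambda_z(\theta)$. The mean of $p_{\theta,z}$ vanishes exactly when
\[
2\sinh\theta+(1-2s^2)\left(s^{-1}\sinh(s\theta)+z\cosh(s\theta)\right)=0 .
\]
Uniformly for $\theta\in[-1,0]$, the left side is $2\sinh\theta+\theta+z+O(s^2)$. It is negative at $\theta=-1$ and nonnegative at $\theta=0$. So $\theta_\star\in[-1,0]$, and $\theta_\star=-t+O(s^2)$, where $t+2\sinh t=z$. Since $\Lambda_z(\theta_\star)=1+O(s^2)$, the target $p_{\star,z}$ satisfies
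\begin{equation}\label{eq:target}
p_{\star,z}(-s)=\tfrac12(1-sz+st)+O(s^2)=\tfrac12-s\,g(z)+O(s^2),\qquad g(z)=\sinh t .
\end{equation}
The function $g$ is the inverse of $y\mapsto2y+\operatorname{arcsinh}y$. It does not depend on $s$, is real analytic on $\RR$, and is strictly convex on $[0,\infty)$. It is not a polynomial, because it is nonlinear and grows linearly.

The target has mean zero and $|x|\ge s$ on $\cX$, so its variance is at least $s^2$. We take $s=C/Q$ for a large constant $C\ge1$. Then $s^2\ge\sigma$, so all these instances satisfy the assumptions. Also $\eps\le s/C$, and $s$ is small when $Q$ is large.

Let $\Phi(z)$ be the probability that the algorithm outputs $-s$ on the instance $\nu_z$. By \eqref{eq:target},
\begin{equation}\label{eq:Phi}
|\Phi(z)-\tfrac12+s\,g(z)|\le s/C+O(s^2)\qquad\text{for all }z\in[0,2].
\end{equation}

\paragraph*{Proof of part 1}
Since $\Lambda_z$ is affine in $z$, we have $\Lambda_0\Lambda_2\le\Lambda_1^2$. Also $(1\pm2s)/(1\pm s)^2\ge1-4s^2$. So for every query $\theta$ and every answer $x$,
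\[
\frac{p_{\theta,0}(x)\,p_{\theta,2}(x)}{p_{\theta,1}(x)^2}\ge1-4s^2 .
\]
Run the algorithm on $\nu_1$, and let $T$ be its number of calls. Let $\mathcal L_0$ and $\mathcal L_2$ be the likelihood ratios of its transcript under $\nu_0$ and $\nu_2$ with respect to $\nu_1$. Then
\[
\mathcal L_0+\mathcal L_2\ge2\sqrt{\mathcal L_0\mathcal L_2}\ge2(1-4s^2)^{T/2}\ge2-8s^2T .
\]
Integrating over the event that the output is $-s$ gives
\[
\Phi(0)-2\Phi(1)+\Phi(2)\ge-8s^2\,\EE T .
\]
Let $c=g(0)-2g(1)+g(2)>0$. By \eqref{eq:Phi}, the left side is at most $-cs+4s/C+O(s^2)$. This is at most $-cs/2$ for large $C$ and small $s$. Hence $\EE T\ge c/(16s)=\Omega(Q)$.

\paragraph*{Proof of part 2}
By part 1 we may assume that the budget $T$ is at least one. We extend $\Phi$ to complex $z$ in the disc $|z|<\varrho$, where $\varrho=1/(2s\sqrt T)$. Write $sz=\alpha+i\beta$. Since $|\alpha|\le1/2$,
\[
|1\pm sz|\le(1\pm\alpha)(1+2\beta^2),\qquad|\Lambda_z(\theta)|\ge\Lambda_{\operatorname{Re}z}(\theta)>0 .
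\]
Hence $\sum_x|p_{\theta,z}(x)|\le1+2\beta^2\le1+1/(2T)$ for every real $\theta$.

Fix the internal randomness of the algorithm. It is then a decision tree of depth at most $T$, and its output probability is a sum over leaves of products of terms $p_{\theta,z}(x)$. This sum is analytic in the disc and has modulus at most $(1+1/(2T))^T\le2$. Averaging over the internal randomness, the same holds for $\Phi$.

If $\varrho\le4$, then $T\ge1/(64s^2)$ and we are done. Otherwise, fix an integer $k\ge2/\gamma$. Cauchy's estimate on circles of radius $\varrho/2$ gives
\[
|\Phi^{(k)}(z)|\le2\,k!\,(4s\sqrt T)^k\qquad\text{for }z\in[0,2].
\]
Since $g$ is analytic and not a polynomial, $g^{(k)}$ is nonzero somewhere in $(0,2)$. So some $k$-th finite difference of $g$, with step at most one and nodes in $[0,2]$, has absolute value $c_k>0$. By \eqref{eq:Phi}, the same finite difference of $\Phi$ has absolute value at least $c_ks-2^k(s/C+O(s^2))$. This is at least $c_ks/2$ when $C$ and $Q_\gamma$ are large enough in terms of $k$. A finite difference with step at most one is bounded by the supremum of the $k$-th derivative, so
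\[
c_ks/2\le2\,k!\,(4s\sqrt T)^k .
\]
Thus $T\ge c_k's^{-2+2/k}\ge c_\gamma Q^{2-\gamma}$. \qed

\end{document}
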